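\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bv}{\mathbf v}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Exact Trade-off Between Robustness and Convergence\\ in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
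\maketitle

\begin{abstract}
Robust kernel methods for distribution regression depend on a scaling parameter $\sigma$. Small values resist outliers, while the known convergence guarantees require large values. We show that under two-stage sampling this conflict binds every estimator, and we determine its exact form. For the set kernel, symmetric heavy-tailed noise and a fraction $\eps$ of gross errors, we find the minimax rate up to constants independent of $\eps$, the number $n$ of bags and the bag size $d$. The bag size enters the exponent like a smoothness index. Without moment assumptions, a two-dimensional model already has minimax rate $n^{-\frac{d-1}{2d-1}}+\eps^{\frac{2d-2}{2d-1}}$, whereas its one-stage rate is $n^{-1/2}+\eps$. For $\eps=0$, the root-$n$ rate returns at the sharp threshold $d\sim\log n/(4\log\log n)$. The optimal rates are attained by every stationary point of a non-convex risk whose loss is corrected with the coefficients of Bessel polynomials, and by a polynomial-time gradient method.
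\end{abstract}

\section{Introduction}
In distribution regression (DR), each input is a probability measure $x$ on a space $\bar X$, seen only through a bag of points drawn from it. The first-stage sample $\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a law $\rho$. The learner receives the second-stage sample
\[
\hat D=\{(\bv_i,y_i)\}_{i=1}^n,\qquad \bv_i=(v_{i,1},\dots,v_{i,d}).
\]
Given the first stage, the points $v_{i,t}$ are independent and $v_{i,t}$ has law $x_i$. Let $k$ be a kernel on $\bar X$ with reproducing kernel Hilbert space $H$, and write $k_v=k(\cdot,v)$. Kernel methods represent $x$ by its mean embedding $\mu_x=\int k_v\,dx(v)$ and regress $y$ on $\mu_x$ with a second kernel $K$ \cite{szabo,fang}.

Yu, Ho and Zhou \cite{yhz} introduced the robust distribution regression (RDR) scheme
\begin{equation}\label{rdr}
\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n l_\sigma\big(y_i-f(\mu_{\hat x_i})\big)+\la\|f\|_K^2,\qquad l_\sigma(u)=\sigma^2l(u/\sigma).
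\end{equation}
Here $\hat x_i$ is the empirical measure of the $i$-th bag, and $l$ is an even, possibly non-convex loss such as the Welsch or Cauchy loss. The scheme was designed for non-Gaussian noise and outliers. Its learning rates, however, were proved for bounded responses, with $d$ and $\sigma$ both growing polynomially in $n$. For such $\sigma$, Theorem 2 of \cite{yhz} shows that the estimator is close to least squares. The authors recommend a moderate $\sigma$ as a compromise between robustness and convergence.

It is not clear that any compromise should be needed. Suppose that the $x_i$ are observed and the noise is symmetric. Then a bounded odd score $l_\sigma'$ is unbiased for every $\sigma$, so a constant $\sigma$ gives both robustness and fast rates \cite{huber,wen}. Suppose instead that the noise is bounded and the model is linear in $\mu_x$. Then two points per bag remove all second-stage bias, since one serves as an instrument for the other. In a finite-dimensional model, neither difficulty alone affects the root-$n$ rate.

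This paper shows that the two difficulties together change the rate, and determines by how much. We work with the set kernel $K(\mu,\mu')=\langle\mu,\mu'\rangle$ of multi-instance learning \cite{gartner,szabo}, for which the two effects can be separated as above. The main contributions are the following.

(i) We determine the minimax rate for all $n\ge1$ and $d\ge2$, all regularity indices $r\ge1/2$, and noise that may have no moment of any order and may contain outliers. The rate is the infimum over $\sigma$ of an explicit expression, although the estimators in the lower bound need not use a loss function or a scale. It yields a sharp threshold for the bag size at which robustness costs nothing.

(ii) We construct an RDR scheme that attains this rate. It replaces the plug-in loss in \eqref{rdr} by a combination of within-bag U-statistics. Weighting them by the coefficients of Bessel polynomials makes the bias vanish to order $2d-2$ in $1/\sigma$, about twice the order given by Taylor's formula. The lower bound shows that this order cannot be improved.

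\section{Main results}
Throughout, $\bar X$ is a separable metric space and $k$ is a continuous positive semidefinite kernel with $k(v,v)\le1$. For the set kernel, $\mathcal H_K$ is identified with $(H,\|\cdot\|)$ through $f(\mu_x)=\langle f,\mu_x\rangle=\int f\,dx$. With $v$ denoting one point drawn from $x$, put
\[
L_K=\E[\mu_x\otimes\mu_x],\qquad \Sigma=\E[k_v\otimes k_v],\qquad \|f\|_\rho^2=\E f(\mu_x)^2 .
\]
Both operators have trace at most one. We fix $M>0$ and always write $s=d-1\ge1$.

The \emph{noise condition} is Huber's gross-error model \cite{huber}. For some $q\in[0,2)$ and $\eps\in[0,\frac1{10}]$, the conditional law of $y-f_\rho(\mu_x)$ given $x$ is $(1-\eps)S_x+\eps O_x$. Here $O_x$ is arbitrary, and
\begin{equation}\label{noise}
S_x\text{ is symmetric about }0,\qquad S_x\{|\xi|>Mt\}\le \tfrac1{10}\,t^{-q}\quad(t\ge1).
\end{equation}
The value $q=1$ allows Cauchy tails. The value $q=0$ bounds one quantile and leaves the tails free. As in \cite{yhz}, the noise law may depend on $x$.

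The \emph{regularity condition} is
\begin{equation}\label{reg}
f_\rho=L_K^{r-1/2}u_\rho,\qquad \|u_\rho\|\le M,\qquad r\ge\tfrac12 .
\end{equation}
This is the usual condition $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le M$.

The \emph{capacity condition} is that, for some $0\le\beta\le\gamma\le1$, some $C_0\ge7$ and all $\la>0$,
\begin{equation}\label{cap}
\cN(\la):=\Tr\big((\la I+L_K)^{-1}L_K\big)\le C_0\la^{-\beta},\qquad
\cN_1(\la):=\Tr\big((\la I+L_K)^{-1}\Sigma\big)\le C_0\la^{-\gamma}.
\end{equation}
The second inequality always holds with $\gamma=1$, and then \eqref{cap} is the capacity condition of \cite{yhz}. The case $\beta=\gamma=0$ covers finite-dimensional models with invertible $L_K$.

Define the minimax risk
\[
\mathfrak M(n,d,\eps)=\sup_{(\bar X,k)}\ \inf_{\hat f}\ \sup_{(\rho,f_\rho)}\ \E\|\hat f-f_\rho\|_\rho .
\]
The infimum is over all estimators based on $\hat D$, and the inner supremum is over all models satisfying the three conditions. Set
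\begin{equation}\label{SB}
\cS(\sigma)=\Big(\frac{\sigma^{2-q}}{n}\Big)^{\frac r{2r+\beta}}+\Big(\frac{\sigma^{2-q}}{nd}\Big)^{\frac r{2r+\gamma}}+\sigma\eps,
\qquad
\cB(\sigma)=\frac{1}{\sigma^{q}(\sigma d)^{2d-2}},
\end{equation}
\[
\cR(n,d,\eps)=\inf_{\sigma\ge1}\big\{\cS(\sigma)+\cB(\sigma)\big\}.
\]
The increasing function $\cS$ measures sensitivity to noise and outliers at scale $\sigma$. The decreasing function $\cB$ is the bias that bags of size $d$ force at that scale. Our first result says that their balance is the minimax rate.

\begin{thm}\label{main}
There are constants $c,C>0$, depending only on $r$, $q$ and $C_0$, such that for all $n\ge1$, $d\ge2$ and $\eps\in[0,\frac1{10}]$,
\[
cM\,\cR(n,d,\eps)\le\mathfrak M(n,d,\eps)\le CM\,\cR(n,d,\eps).
\]
The lower bound holds for the inner product kernel on the unit ball of $\ell^2$, even if the law of $x$ is known.
\end{thm}

\begin{cor}\label{fixed}
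Fix $d\ge2$ and put $\nu=2d-2+q$. Then, with constants independent of $n$ and $\eps$,
\[
\mathfrak M(n,d,\eps)\asymp n^{-\frac{r}{2r+\gamma+r(2-q)/\nu}}+\eps^{\frac{\nu}{\nu+1}} .
\]
For $\beta=\gamma=0$ this is $n^{-\frac{2d-2+q}{4d-2+q}}+\eps^{\frac{2d-2+q}{2d-1+q}}$.
\end{cor}

For $\beta=\gamma=q=0$, bags of sizes $2,3,4$ give the rates $n^{-1/3},n^{-2/5},n^{-3/7}$. No fixed bag size allows the error $O(\eps)$ that Huber's estimator has in the one-stage problem. The proof shows that this already happens for $k(v,v')=\langle v,v'\rangle$ on the unit disc of $\R^2$, with $L_K\succeq I/20$. Thus Corollary \ref{fixed} also gives the minimax rate of robust linear errors-in-variables regression with $d$ bounded, conditionally unbiased replicates.

The existing theory of DR consists mainly of upper bounds for plug-in estimators with light-tailed responses and growing bags. References \cite{szabo,fang,mucke} treat least squares. Reference \cite{bachoc} reduces the required bag size by exploiting the near-unbiasedness of empirical embeddings, and \cite{kim} treats a semi-supervised version with sub-Gaussian noise. The closest work is \cite{yhz}. For the set kernel, $r\in[\frac12,1]$ and bounded $y$, it obtains the rate $n^{-r/(2r+\beta)}$ with $d=n^{(2r+1)/(2r+\beta)}$ and polynomially large $\sigma$. For $\beta<1$, our results give this rate with bags smaller by a factor $n$, bounded $\sigma$, and symmetric noise without moments.

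Robust estimation with one-stage sampling is much better understood. The Cauchy loss with a constant scale is nearly minimax under independent symmetric unimodal noise with a logarithmic moment \cite{wen}. Symmetry restores the Gaussian dependence on $\eps$ in heavy-tailed mean estimation \cite{peng}. Minimax rates for regression with adversarial contamination and finite noise variance are given in \cite{li}. To our knowledge, the dependence of the exponents on $d$ in Corollary \ref{fixed} has not been observed in either line of work.

The next corollary locates the bag size at which the one-stage rate returns.

\begin{cor}\label{threshold}
Let $\gamma=\beta$. Suppose that $R_\infty:=n^{-r/(2r+\beta)}+\eps\to0$, and put
\[
d^*=\frac{\log(1/R_\infty)}{2\log\log(1/R_\infty)} .
\]
Fix $\alpha\in(0,1)$. If $d\ge(1+\alpha)d^*$, then $\mathfrak M(n,d,\eps)\asymp R_\infty$. If $2\le d\le(1-\alpha)d^*$, then $\mathfrak M(n,d,\eps)/R_\infty\to\infty$.
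\end{cor}

We now describe the estimator. After dividing $y$ by $M$, we may take $M=1$. Call an even loss $l$ \emph{admissible with constant $A\ge2$} if $\psi=l'$ is of class $C^{2s+3}$ and
\begin{equation}\label{adm}
\psi'(0)=1,\qquad \psi'\ge-2,\qquad \|\psi^{(j)}\|_\infty\le A^{j+1}\ \ (0\le j\le2s+3),\qquad \psi^{(2s+1)}(0)=0 .
\end{equation}
The last requirement is dropped when $q=0$. Let $\psi_0(u)$ be $\sin u$, the Welsch score $ue^{-u^2/2}$ or the Cauchy score $u/(1+u^2/2)$. Since $|\psi_0'|\le1$, the score
\begin{equation}\label{example}
\psi(u)=\frac{\psi_0(u)-2^{-2s-1}\psi_0(2u)}{1-4^{-s}}
\end{equation}
satisfies \eqref{adm}. For $q=0$ one may also use $\psi_0$ itself. In the Welsch and Cauchy cases $A$ depends on $d$. In the sine case $|\psi^{(j)}|\le\frac43(1+2^{j-3})$, so $A=2$ works for every $d$.

Define
\begin{equation}\label{bessel}
b_j=\frac{2^j(2s-j)!}{(2s)!}\binom sj\quad(0\le j\le s),\qquad
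U_j(f;\bv)=\binom dj^{-1}\sum_{t_1<\dots<t_j}f(v_{t_1})\cdots f(v_{t_j}).
\end{equation}
The polynomial $P(z)=\sum_jb_jz^j$ is the normalized reverse Bessel polynomial, and $P(z)/P(-z)$ is the diagonal Pad\'e approximant of $e^{2z}$. The \emph{corrected RDR risk} is
\begin{equation}\label{J}
J(f)=\frac1n\sum_{i=1}^n\sum_{j=1}^{d}\frac{(-1)^jb_{j-1}}{j}\,l_\sigma^{(j)}(y_i)\,U_j(f;\bv_i)+\frac12\big\langle f,(\la I-\hat L)_+f\big\rangle .
\end{equation}
Here $\hat L=\frac1{nd(d-1)}\sum_i\sum_{t\ne t'}k_{v_{i,t}}\otimes k_{v_{i,t'}}$, and $(\cdot)_+$ is the positive part of a self-adjoint operator. This penalty avoids the saturation of the ridge penalty at $r=1$.

Let $\BB$ be the closed unit ball of $H$ and $\Pi$ the projection onto it. A \emph{stationary point} is an $f\in\BB$ with $\langle\nabla J(f),g-f\rangle\ge0$ for all $g\in\BB$. Every local minimizer of $J$ on $\BB$ is one. With $\Gamma=2A\sigma+\la+1$ and $T=\lceil\Gamma^2n^2\rceil$, we also consider
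\begin{equation}\label{pgd}
f_1=0,\qquad f_{t+1}=\Pi\Big(f_t-\frac{\nabla J(f_t)}{\Gamma\sqrt T}\Big),\qquad \bar f=\frac1T\sum_{t=1}^Tf_t .
\end{equation}

\begin{thm}\label{upper}
Let $M=1$ and let $l$ be admissible with constant $A$. Let $\sigma_*$ be the smallest number in $[1,\infty)$ with $\cB(\sigma_*)\le\cS(\sigma_*)$, and choose
\[
\sigma=20A^3\sigma_*,\qquad \la=\cS(\sigma_*)^{1/r}.
\]
If $\hat f$ is any measurable choice of stationary point of \eqref{J}, or if $\hat f=\bar f$, then
\[
\E\|\hat f-f_\rho\|_\rho\le C\,\cR(n,d,\eps),
\]
where $C$ depends only on $A$, $q$ and $C_0$.
\end{thm}

We shall see that $\sigma_*\le n^{1/4}$. The iterates lie in the span of the $nd$ observed features, and the $U_j$ obey the usual recursion for elementary symmetric polynomials. Hence, for the sine score, $\bar f$ is computed from the Gram matrix by one eigendecomposition and a number of operations polynomial in $n$ and $d$.

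The last main result allows entire bags to be outliers.

\begin{thm}\label{bags}
Suppose in addition that each pair $(\bv_i,y_i)$ is independently replaced, with probability $\eta\in[0,1)$, by a draw from an arbitrary law. Add the term $(\sigma\eta)^{2r/(2r+1)}$ to $\cS(\sigma)$ and call the resulting rate $\cR_\eta$. Then Theorem \ref{upper} holds with $\cR_\eta$ in place of $\cR$. If $\gamma=1$, the minimax risk is at least $cMd^{-1/2}\cR_\eta$, where $c>0$ depends only on $r$. In particular, for fixed $d$ and $\gamma=1$, the minimax rate is that of Corollary \ref{fixed} plus $\eta^{1/(1+\frac1{2r}+\frac1\nu)}$.
\end{thm}

Correcting a loss for measurement error goes back to Stefanski \cite{stef} and Nakamura \cite{naka}; see \cite{wsz} for quantile regression. Those corrections use a parametric law for the measurement error, whereas the law of $k_v-\mu_x$ is unknown and varies with $x$. Our proofs use two classical formulas of Hermite \cite{hermite}. The lower bound draws on moment matching \cite{lns}, Assouad's method \cite{tsy}, and the total variation argument for contamination \cite{cgr}. The new steps are to combine Hermite's two-point formula with the symmetry of the noise, and to construct symmetric laws showing that nothing better is possible.

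We do not treat $r<1/2$, the general H\"older kernels $K$ of \cite{yhz}, or data-driven choices of $\sigma$ and $\la$. The lower bounds use noise laws that depend on $x$.

\section{Sampling operators}
In this section and in Sections 4.1 and 4.2 we take $M=1$. Write $\psi_\sigma(u)=l_\sigma'(u)=\sigma\psi(u/\sigma)$ and
\[
W=(\la I+L_K)^{-1/2},\qquad \|h\|_\la^2=\|h\|_\rho^2+\la\|h\|^2,\qquad \cA_\la^2=\frac{\cN(\la)}n+\frac{\cN_1(\la)}{nd}.
\]
Thus $|\langle g,h\rangle|\le\|Wg\|\,\|h\|_\la$ for $g,h\in H$. For $0\le j\le s$, define the sampling operator $Z_j(\bv):H^{\otimes j}\to H$ as the average of the rank-one operators
\[
k_{v_{t_0}}\big\langle k_{v_{t_1}}\otimes\dots\otimes k_{v_{t_j}},\,\cdot\,\big\rangle
\]
over all tuples $(t_0,\dots,t_j)$ of distinct indices. Then $\|Z_j\|_{\HS}\le1$, $\hat L=\frac1n\sum_iZ_1(\bv_i)$ and $\nabla U_{j+1}(f;\bv)=(j+1)Z_j(\bv)f^{\otimes j}$. It follows that
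\begin{equation}\label{grad}
\nabla J(f)=-\hat G(f)+(\la I-\hat L)_+f,\qquad
\hat G(f)=\sum_{j=0}^s(-1)^jb_j\Big[\frac1n\sum_{i=1}^n\psi_\sigma^{(j)}(y_i)Z_j(\bv_i)\Big]f^{\otimes j}.
\end{equation}
Given $x$, the response and the points of the bag are independent. Hence $\E\hat L=L_K$ and
\begin{equation}\label{Psi}
G(f):=\E\hat G(f)=\E\big[\Psi(y,f(\mu_x))\mu_x\big],\qquad \Psi(y,a):=\sum_{j=0}^sb_j(-a)^j\psi_\sigma^{(j)}(y).
\end{equation}

\begin{lem}\label{var}
For $0\le j\le s$ we have $\E\|WZ_j\|_{\HS}^2\le2(j+1)n\cA_\la^2$.
\end{lem}
\begin{proof}
Split the bag into $\lfloor d/(j+1)\rfloor\ge d/(2j+2)$ disjoint tuples, and average the corresponding rank-one operators. These are independent given $x$. Averaging the result over all permutations of the bag gives $Z_j$, which is Hoeffding's representation \cite{hoeff}. The second averaging does not increase the conditional variance. Since $\E[Z_j|x]=\mu_x\langle\mu_x^{\otimes j},\cdot\rangle$,
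\[
\E\big[\|WZ_j\|_{\HS}^2\,\big|\,x\big]\le\|W\mu_x\|^2+\frac{2(j+1)}d\,\E\big[\|Wk_v\|^2\,\big|\,x\big].
\]
Now use $\E\|W\mu_x\|^2=\cN(\la)$ and $\E\|Wk_v\|^2=\cN_1(\la)$.
\end{proof}

The next lemma is a weighted form of a standard inequality for Lipschitz functions of operators.

\begin{lem}\label{lip}
We have $\|W[(\la I-\hat L)_+-(\la I-L_K)_+]\|_{\HS}\le\|W(\hat L-L_K)\|_{\HS}$.
\end{lem}
\begin{proof}
Let $(u_i)$ and $(\hat u_j)$ be orthonormal eigenbases of $L_K$ and $\hat L$, with eigenvalues $t_i$ and $\hat t_j$. In these bases the two operators have entries
\[
\frac{(\la-\hat t_j)_+-(\la-t_i)_+}{\sqrt{\la+t_i}}\langle u_i,\hat u_j\rangle
\quad\text{and}\quad
\frac{\hat t_j-t_i}{\sqrt{\la+t_i}}\langle u_i,\hat u_j\rangle .
\]
The first is no larger than the second in absolute value. Sum the squares.
\end{proof}

\section{Key analysis and error decomposition}
Sections 4.1 and 4.2 establish a general upper bound. There $C$ denotes constants depending only on $A$ and $q$. Sections 4.3 and 4.4 establish a general lower bound, and there $c$ and $C$ are absolute constants.

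\subsection{Representation and bounds for the corrected score}
From \eqref{bessel} we have $j!\,b_j=\prod_{i=0}^{j-1}\frac{2s-2i}{2s-i}$, so $b_0=b_1=1$ and $b_j\le1/j!$. Also $\|\psi_\sigma^{(j)}\|_\infty\le A^{j+1}\sigma^{1-j}$. For $\sigma\ge20A^3$, $|a|\le1$ and $f\in\BB$, summing the exponential series gives
\begin{equation}\label{bounded}
|\Psi(y,a)|\le2A\sigma,\qquad\|\hat G(f)\|\le2A\sigma,\qquad\|\nabla J(f)\|\le\Gamma .
\end{equation}
The coefficients $b_j$ are chosen so that $\Psi(a+\xi,a)$ is almost odd in $\xi$.

\begin{lem}\label{twopoint}
For all real $a$ and $\xi$,
\[
\Psi(a+\xi,a)+\Psi(a-\xi,a)=\frac{(-1)^sa^{2s+1}}{(2s)!}\int_{-1}^1(1-u^2)^s\,\psi_\sigma^{(2s+1)}(\xi+au)\,du .
\]
\end{lem}
\begin{proof}
Put $w(u)=(1-u^2)^s$ and $F(u)=\psi_\sigma(\xi+au)$. Integrating by parts $2s+1$ times gives
\[
\int_{-1}^1wF^{(2s+1)}=\sum_{j=0}^{2s}(-1)^j\big[w^{(2s-j)}F^{(j)}\big]_{-1}^1 .
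\]
The function $w$ is even and $w(1+t)=(-t)^s(2+t)^s$. Hence $w^{(2s-j)}(\pm1)$ equals $(\pm1)^j(-1)^s(2s)!\,b_j$ for $j\le s$, and vanishes for $j>s$. The right-hand side is therefore
\[
(-1)^s(2s)!\sum_{j=0}^sb_j\big[(-a)^j\psi_\sigma^{(j)}(\xi+a)-a^j\psi_\sigma^{(j)}(\xi-a)\big].
\]
Since $\psi_\sigma$ is odd, $-a^j\psi_\sigma^{(j)}(\xi-a)=(-a)^j\psi_\sigma^{(j)}(a-\xi)$. This proves the identity.
\end{proof}

\begin{lem}\label{score}
Let $\sigma\ge20A^3$. For almost every $x$ and all $|a|\le1$,
\begin{align}
\E[-\partial_a\Psi(y,a)\,|\,x]&\ge\tfrac15,\label{curv}\\
\big|\E[\Psi(y,f_\rho(\mu_x))\,|\,x]\big|&\le\cD_\sigma:=2A\sigma\eps+C\,\cB\big(\sigma/(eA)\big),\label{bias}\\
\E[\psi_\sigma(y)^2\,|\,x]&\le C(\sigma^{2-q}+\eps\sigma^2).\label{second}
\end{align}
\end{lem}
\begin{proof}
We have
\[
-\partial_a\Psi(y,a)=\psi'(y/\sigma)+\sum_{j=2}^sjb_j(-a)^{j-1}\psi_\sigma^{(j)}(y).
\]
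The sum has modulus at most $A^2(e^{A/\sigma}-1)\le2A^3/\sigma\le\frac1{10}$. If $|y|\le2$, then $\psi'(y/\sigma)\ge1-2A^3/\sigma\ge1-\frac1{10}$. Otherwise $\psi'(y/\sigma)\ge-2$. Since $|f_\rho(\mu_x)|\le1$, the event $|y|\le2$ has conditional probability at least $(\frac9{10})^2\ge\frac45$. The left-hand side of \eqref{curv} is thus at least $\frac45-\frac25-\frac2{10}=\frac15$.

By \eqref{noise}, $\int\min\{\sigma^2,\xi^2\}\,dS_x\le1+\int_1^\sigma2t^{1-q}dt\le C\sigma^{2-q}$. Consequently
\begin{equation}\label{trunc}
\sup_{|t|\le1}\int\min\{1,(\xi+t)^2/\sigma^2\}\,dS_x(\xi)\le C\sigma^{-q}.
\end{equation}
Together with $|\psi(u)|\le A^2\min\{1,|u|\}$, this gives \eqref{second}.

If $q>0$, the even function $\psi^{(2s+1)}$ vanishes at $0$, so $|\psi^{(2s+1)}(u)|\le A^{2s+4}\min\{1,u^2\}$. Then \eqref{trunc} yields
\[
\sup_{|t|\le1}\int\big|\psi_\sigma^{(2s+1)}(\xi+t)\big|\,dS_x(\xi)\le C(A/\sigma)^{2s}\sigma^{-q}.
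\]
For $q=0$ the same bound follows from $\|\psi^{(2s+1)}\|_\infty\le A^{2s+2}$. Apply Lemma \ref{twopoint} with $a=f_\rho(\mu_x)$, and use the symmetry of $S_x$ and $(2s)!\ge(2s/e)^{2s}\ge(d/e)^{2s}$. We obtain
\[
\Big|\int\Psi(a+\xi,a)\,dS_x(\xi)\Big|\le C\sigma^{-q}\Big(\frac{eA}{\sigma d}\Big)^{2s}\le C\,\cB\big(\sigma/(eA)\big).
\]
By \eqref{bounded}, the component $\eps O_x$ contributes at most $2A\sigma\eps$. This proves \eqref{bias}.
\end{proof}

\subsection{Error decomposition and a general upper bound}
Define
\begin{equation}\label{err}
\cE=\la^r+\cD_\sigma+\sup_{f\in\BB}\|W(\hat G(f)-G(f))\|+\|W(\hat L-L_K)\|_{\HS}.
\end{equation}

\begin{pro}\label{general}
Let $\sigma\ge20A^3$ and $\la>0$. For every data set, if $\hat f$ is a stationary point or $\hat f=\bar f$, then
\begin{equation}\label{det}
\|\hat f-f_\rho\|_\rho\le10\,\cE+\sqrt{20/n}.
\end{equation}
Moreover,
\begin{equation}\label{Eerr}
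\E\,\cE\le\la^r+\cD_\sigma+C(\sigma^{2-q}+\eps\sigma^2)^{1/2}\cA_\la .
\end{equation}
\end{pro}
\begin{proof}
Let $f\in\BB$ and $h=f-f_\rho$. Write $\Omega=(\la I-L_K)_+$ and $\hat\Omega=(\la I-\hat L)_+$. By \eqref{grad},
\[
\langle\nabla J(f),h\rangle=-\langle G(f),h\rangle+\langle\Omega h,h\rangle+\langle\Omega f_\rho,h\rangle+\langle G(f)-\hat G(f),h\rangle+\langle(\hat\Omega-\Omega)f,h\rangle .
\]
Both $f(\mu_x)$ and $f_\rho(\mu_x)$ lie in $[-1,1]$. So \eqref{Psi}, \eqref{curv} and \eqref{bias} give
\[
-\langle G(f),h\rangle\ge\tfrac15\|h\|_\rho^2-\cD_\sigma\|h\|_\rho .
\]
Since $\frac15t+(\la-t)_+\ge\frac1{10}(t+\la)$ for $t\ge0$, we have $\frac15\|h\|_\rho^2+\langle\Omega h,h\rangle\ge\frac1{10}\|h\|_\la^2$. By \eqref{reg},
\[
\|W\Omega f_\rho\|\le\sup_{0\le t\le\la}\frac{(\la-t)\,t^{r-1/2}}{\sqrt{\la+t}}\le\la^r .
\]
Combining these estimates with Lemma \ref{lip}, we find that for all $f\in\BB$,
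\begin{equation}\label{onepoint}
\langle\nabla J(f),f-f_\rho\rangle\ge\tfrac1{10}\|h\|_\la^2-\cE\|h\|_\la\ge\tfrac1{20}\|f-f_\rho\|_\la^2-5\cE^2 .
\end{equation}
At a stationary point the left-hand side is nonpositive, because $f_\rho\in\BB$. This gives \eqref{det}. For $\bar f$ we use the usual projected gradient estimate \cite{zink}. By \eqref{pgd} and \eqref{bounded},
\[
\|f_{t+1}-f_\rho\|^2\le\|f_t-f_\rho\|^2-\frac2{\Gamma\sqrt T}\langle\nabla J(f_t),f_t-f_\rho\rangle+\frac1T .
\]
Summing gives $\frac1T\sum_t\langle\nabla J(f_t),f_t-f_\rho\rangle\le\Gamma/\sqrt T\le1/n$. Then \eqref{onepoint} and the convexity of $\|\cdot\|_\la^2$ give \eqref{det} for $\bar f$.

To prove \eqref{Eerr}, note that each bracket in \eqref{grad} is a mean of independent Hilbert--Schmidt operators that do not depend on $f$. As $\|f^{\otimes j}\|\le1$ on $\BB$,
\[
\E\sup_{f\in\BB}\|W(\hat G(f)-G(f))\|\le\sum_{j=0}^s\frac{1}{j!}\Big(\frac1n\E\big[\psi_\sigma^{(j)}(y)^2\|WZ_j\|_{\HS}^2\big]\Big)^{1/2}.
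\]
By conditional independence, \eqref{second} and Lemma \ref{var}, the term $j=0$ is at most $C(\sigma^{2-q}+\eps\sigma^2)^{1/2}\cA_\la$. For $j\ge1$ we have $|\psi_\sigma^{(j)}|\le A^2$, so the other terms sum to at most $A^2\cA_\la\sum_{j\ge1}\sqrt{2j+2}/j!\le C\cA_\la$. Finally, Lemma \ref{var} with $j=1$ gives $\E\|W(\hat L-L_K)\|_{\HS}\le2\cA_\la$.
\end{proof}

\subsection{Symmetric noise laws that hide a shift}
Let $N=2d=2s+2$ and $\Theta=\{0,\frac1N,\dots,\frac{N-1}N\}$. We construct two models in which, given $\theta\in\Theta$, the response is symmetric about $\theta+\delta$ and about $\theta-\delta$ respectively. They will be almost indistinguishable to an observer who sees the response and $s$ Bernoulli$(\theta)$ variables. In the Fourier domain, a small shift is an imaginary perturbation, whereas a change of symmetric noise law is a real one. The next lemma lets the second imitate the first.

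\begin{lem}\label{interp}
There are real, odd, smooth functions $c_\theta$, $\theta\in\Theta$, on $[-\frac12,\frac12]\setminus\{0\}$ and an absolute constant $C_1$ such that
\begin{align}
&\sum_{\theta\in\Theta}\big(c_\theta(t)-i\big)\theta^je^{it\theta}=0&&(0\le j\le s),\label{match}\\
&|c_\theta^{(m)}(t)|\le(C_1d)^{2s}|t|^{-2s-1-m}&&(0\le m\le4).\label{cbound}
\end{align}
\end{lem}
\begin{proof}
For complex $t$ with $0<|t|<1$, the points $z_\pm=e^{\pm it/N}$ are distinct. Let $D(z)=\sum_{\theta}z^{N\theta}$. Let $Q(z)=\sum_\theta c_\theta(t)z^{N\theta}$ be the unique polynomial of degree less than $N$ whose derivatives of orders $0,\dots,s$ agree with those of $iD$ at $z_+$, and with those of $-iD$ at $z_-$. Its coefficients solve a nonsingular linear system with holomorphic entries, so they are holomorphic in $t$.

Replacing $t$ by $-t$ exchanges the nodes, so $c_\theta$ is odd by uniqueness. For real $t$, the polynomial $\overline{Q(\bar z)}$ satisfies the same conditions as $Q$, so $c_\theta(t)$ is real. Applying $(z\partial_z)^j$ to $Q-iD$ at $z_+$ gives \eqref{match}.

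Put $\Phi(z)=[(z-z_+)(z-z_-)]^{s+1}$ and $\varrho=\frac13|z_+-z_-|=\frac23|\sin(t/N)|$. Since $N\ge4$, we have $|t|/(2N)\le\varrho\le1/N$. Hermite's interpolation formula reads
\[
Q(z)=\sum_\pm\frac1{2\pi i}\oint_{|\zeta-z_\pm|=\varrho}\frac{\pm iD(\zeta)}{\Phi(\zeta)}\cdot\frac{\Phi(\zeta)-\Phi(z)}{\zeta-z}\,d\zeta .
\]
Indeed, the right-hand side is a polynomial of degree less than $N$. By Cauchy's formula, near $z_\pm$ it equals $\pm iD$ plus a holomorphic multiple of $\Phi$.

On both circles $|\zeta|\le2$, $|D(\zeta)|\le2^N$ and $|\Phi(\zeta)|\ge\varrho^N$. The absolute values of the coefficients of $\Phi$ sum to at most $3^N$. So the coefficients of the last quotient, as a polynomial in $z$, are bounded by $6^N$. Therefore
\[
|c_\theta(t)|\le2\cdot12^N\varrho^{1-N}\le2\cdot12^N(4d/|t|)^{2s+1}\le(Cd)^{2s}|t|^{-2s-1},
\]
where we used $N\le4s$ and $d\le2^s$. Cauchy's estimates on the disc with centre $t$ and radius $|t|/2$ give \eqref{cbound}.
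\end{proof}

Because of the pole at $t=0$, this imitation will be used only at frequencies $|t|\gtrsim1/\sigma$. This is how a scaling parameter enters the lower bound. Put
\[
\Xi_\sigma(u)=\sigma^{-1}(1+|u|/\sigma)^{-4}.
\]

\begin{pro}\label{hide}
There are absolute constants $C_*\ge1$ and $M_0$ with the following property. Suppose that
\begin{equation}\label{allowed}
\sigma\ge1,\qquad0<\delta\le1,\qquad\text{and either}\quad\sigma=1\quad\text{or}\quad\delta\le\cB(C_*\sigma).
\end{equation}
Then there are even probability densities $p_\theta^\pm$, $\theta\in\Theta$, satisfying \eqref{noise} with $M=M_0$, and a real function $\varphi$ with integral zero, such that
\begin{equation}\label{sizes}
p_\theta^\pm\ge c\,\sigma^{-q}\,\Xi_\sigma,\qquad|\varphi|\le C\delta\sigma^{-1}\Xi_\sigma,
\end{equation}
and, for every polynomial $B$ of degree at most $s$ and every $y\in\R$,
\begin{equation}\label{identity}
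\sum_\theta B(\theta)\big[p_\theta^+(y-\theta-\delta)-p_\theta^-(y-\theta+\delta)\big]=\sum_\theta B(\theta)\varphi(y-\theta).
\end{equation}
\end{pro}
\begin{proof}
Write $\mathcal Fg(t)=\int e^{itu}g(u)\,du$. We use two elementary facts.

(a) If $1\le a\le\sigma$, then $\Xi_a*\Xi_\sigma\le C\Xi_\sigma$. For $|u|\le\sigma$, the convolution is at most $1/\sigma$. For $|u|>\sigma$, one of the two arguments in the convolution has modulus at least $|u|/2$, which gives the bound $C\sigma^3|u|^{-4}$.

(b) If $F$ is smooth with compact support, $\|F\|_1\le E/\sigma$ and $\|F^{(4)}\|_1\le E\sigma^3$, then $|\mathcal F^{-1}F|\le CE\,\Xi_\sigma$. This follows from $|\mathcal F^{-1}F(u)|\le\min\{\|F\|_1,u^{-4}\|F^{(4)}\|_1\}$.

\emph{The base density.} Let $g$ be the probability density proportional to the convolution of $(\sin(u/16)/u)^4$ with $\Xi_1$. It is even, and $\mathcal Fg$ is supported in $[-\frac14,\frac14]$. By (a), $g\le C\Xi_1$. Restricting the convolution integral to $[-1,1]$ gives $g\ge c\,\Xi_1$. Set
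\[
w=\sigma^{-q}/40,\qquad p(u)=(1-w)g(u)+w\sigma^{-1}g(u/\sigma).
\]
Then $\mathcal Fp$ is supported in $[-\frac14,\frac14]$ and $p\ge c\sigma^{-q}\Xi_\sigma$. By (a), $p*\Xi_\sigma\le C\Xi_\sigma$. Choose $M_0$ so that $\int_{|u|>M_0t}g\le(4t)^{-3}$ for all $t>0$. Since $\min\{1,z^3\}\le z^q$ for $z>0$, we have for $t\ge1$
\begin{equation}\label{tail}
\int_{|u|>M_0t}2p\le2(4t)^{-3}+2w(\sigma/t)^q\le\tfrac1{10}t^{-q}.
\end{equation}

\emph{The perturbations.} Fix a smooth even function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define
\[
F_\theta(t)=c_\theta(t)\tan(\delta t)\,[\chi(t)-\chi(\sigma t)],\qquad F(t)=2i\sin(\delta t)\chi(\sigma t),
\]
\[
h_\theta=p*\mathcal F^{-1}F_\theta,\qquad\varphi=p*\mathcal F^{-1}F,\qquad p_\theta^\pm=p\mp h_\theta .
\]
The function $F_\theta$ is smooth, real and even, and it is supported in $\frac1{4\sigma}\le|t|\le\frac12$. The function $F$ is imaginary and odd. So $h_\theta$ is real and even, $\varphi$ is real, and both have integral zero.

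For $m\le4$ and $|t|\le\frac12$, the $m$-th derivatives of $\tan(\delta t)$ and of $\chi(t)-\chi(\sigma t)$ are bounded by $C\delta|t|^{1-m}$ and $C|t|^{-m}$ respectively. By \eqref{cbound} and Leibniz's rule, $|F_\theta^{(m)}(t)|\le C\delta(C_1d)^{2s}|t|^{-2s-m}$. Since $2s\ge2$, integration gives
\[
\|F_\theta^{(m)}\|_1\le C\delta(4C_1\sigma d)^{2s}\sigma^{m-1}.
\]
Similarly, $F$ is supported in $|t|\le\frac1{2\sigma}$ and $|F^{(m)}|\le C\delta\sigma^{m-1}$, so $\|F^{(m)}\|_1\le C\delta\sigma^{m-2}$. By (b) and $p*\Xi_\sigma\le C\Xi_\sigma$,
\[
|h_\theta|\le C\delta(4C_1\sigma d)^{2s}\,\Xi_\sigma,\qquad|\varphi|\le C\delta\sigma^{-1}\Xi_\sigma .
\]
If $\sigma=1$, then $h_\theta=0$. Otherwise \eqref{allowed} gives $|h_\theta|\le C(4C_1/C_*)^{2s}\sigma^{-q}\Xi_\sigma\le p/2$, provided the absolute constant $C_*$ is large enough. In both cases $p_\theta^\pm$ is an even probability density between $p/2$ and $2p$. This gives \eqref{sizes}, and \eqref{tail} gives the tail condition.

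\emph{The identity.} Since $\chi=1$ on the support of $\mathcal Fp$, the Fourier transform of $p_\theta^+(\cdot-\delta)-p_\theta^-(\cdot+\delta)-\varphi$ equals
\[
\big[2i\sin(\delta t)-2\cos(\delta t)F_\theta(t)-F(t)\big]\mathcal Fp(t)=2\sin(\delta t)\,[1-\chi(\sigma t)]\,\mathcal Fp(t)\,\big(i-c_\theta(t)\big).
\]
Multiply by $B(\theta)e^{it\theta}$ and sum over $\theta$. The result vanishes by \eqref{match}, and Fourier inversion gives \eqref{identity}.
\end{proof}

\subsection{Second-stage sampling and a general lower bound}
Proposition \ref{hide} hides a shift from $s=d-1$ points. We now build bags in which at least one of the $d$ points must be spent on learning the direction of the shift.

\begin{pro}\label{lower}
Let $M=\max\{M_0,20^r\}$ and let $(\sigma,\delta)$ satisfy \eqref{allowed}. Let $\Lambda,a\in(0,1]$ and the integer $m\ge1$ satisfy
\begin{equation}\label{constraints}
m\le\Lambda^{-\beta},\qquad ma^{-2}\le\Lambda^{-\gamma},\qquad\delta\le\Lambda^r .
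\end{equation}
There is an absolute constant $c_1\in(0,1]$ such that the minimax risk is at least $\delta/4$ in each of the following cases:
\begin{itemize}
\item[(i)] $nm^{-1}\min\{1,da^2\}\,\delta^2\sigma^{q-2}\le c_1$;
\item[(ii)] $\delta\le c_1\sigma\eps$;
\item[(iii)] in the setting of Theorem \ref{bags}, $m=1$ and $\sqrt d\,a\delta\le c_1\sigma\eta$.
\end{itemize}
\end{pro}
\begin{proof}
\emph{The models.} Let $\bar X$ be the closed unit ball of $\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $k$ be the inner product. Put $\kappa=\sqrt{m\Lambda}/a$, which is at most $1$ by \eqref{constraints}. Draw $(\theta,j,\tau)$ uniformly from $\Theta\times\{1,\dots,m\}\times\{\pm1\}$. The input $x$ is the law of the following random point.
\begin{itemize}
\item With probability $\frac12$ it is $ze_0$, where $z$ is Bernoulli$(\theta)$.
\item With probability $\frac12$ it is a \emph{tag} $\zeta\kappa e_j$, where $\zeta\in\{\pm1\}$ has mean $a\tau$.
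\end{itemize}
Thus $\mu_x=\frac12\theta e_0+\frac12a\kappa\tau e_j$, which determines $(\theta,j,\tau)$. For $\omega\in\{\pm1\}^m$ set
\[
f_\omega=2e_0+\frac{2\delta}{a\kappa}\sum_{j=1}^m\omega_je_j,\qquad\text{so that}\qquad f_\omega(\mu_x)=\theta+\omega_j\tau\delta .
\]
Given $x$, let $y-f_\omega(\mu_x)$ have density $p_\theta^{\omega_j\tau}$. The noise condition holds, and the law of $x$ does not depend on $\omega$.

Both $L_K$ and $\Sigma$ are diagonal. On $e_0$ their eigenvalues are $\frac14\E\theta^2\ge\frac1{20}$ and $\frac12\E\theta\le\frac14$. On $e_1,\dots,e_m$ they are $\Lambda/4$ and $\Lambda/(2a^2)$. For $\la\le1$, \eqref{constraints} gives
\[
\cN(\la)\le1+m(\Lambda/\la)^\beta\le2\la^{-\beta},\qquad\cN_1(\la)\le5+2ma^{-2}(\Lambda/\la)^\gamma\le7\la^{-\gamma}.
\]
For $\la>1$ both traces are at most $1/\la$. Moreover,
\[
\|L_K^{1/2-r}f_\omega\|^2\le4\cdot20^{2r-1}+\delta^2(4/\Lambda)^{2r}\le20^{2r}.
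\]
So \eqref{reg} and \eqref{cap} hold.

\emph{The law of one observation.} Let $P_\omega$ be the law of $(\bv,y)$. The positions of the tags can be read off the bag and are independent of $(\theta,j,\tau,y)$. Condition on these positions, and let $\ell$ be their number. Let $R_\pm(\zeta)$ be the mass function of $\ell$ independent signs with mean $\pm a$. For $z\in\{0,1\}^{d-\ell}$ put
\[
B_z(\theta)=\prod_t\theta^{z_t}(1-\theta)^{1-z_t},\qquad Q_\pm(z,y)=\frac1N\sum_\theta B_z(\theta)\,p_\theta^\pm(y-\theta\mp\delta).
\]
If $\ell=0$, the density of $(z,y)$ is $\frac12(Q_++Q_-)$ for every $\omega$. If $\ell\ge1$, the index $j$ is observed and $(j,\zeta,z,y)$ has density
\begin{equation}\label{density}
\frac1{2m}\big(R_+Q_{\omega_j}+R_-Q_{-\omega_j}\big).
\end{equation}
In this case $B_z$ has degree at most $s$, so \eqref{identity} applies. Let $\bar Q(z,y)=\frac1N\sum_\theta B_z(\theta)\Xi_\sigma(y-\theta)$, which has total mass at most one. Using \eqref{sizes} and $\Xi_\sigma(u\pm\delta)\ge\Xi_\sigma(u)/16$, we get
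\begin{equation}\label{Qclose}
|Q_+-Q_-|\le C\delta\sigma^{-1}\bar Q,\qquad Q_\pm\ge c\,\sigma^{-q}\bar Q .
\end{equation}

For probability densities, write $\mathsf T(P,P')=\int(P-P')^2/(P+P')$ and $\mathsf h^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. Then $\mathsf h^2\le\mathsf T\le\min\{2,2\mathsf h^2\}$. Also, $\mathsf h^2$ is subadditive over products, and the total variation distance is at most $\mathsf h$. For one sign with mean $\pm a$ we have $\mathsf T=2a^2$. These facts and \eqref{Qclose} give
\[
\mathsf T(R_+,R_-)\le\min\{2,4da^2\},\qquad\mathsf T(Q_+,Q_-)\le C\delta^2\sigma^{q-2}.
\]
Let $\omega$ and $\omega'$ differ only in coordinate $j$. The densities \eqref{density} then differ only at index $j$. There, their difference is $\pm\frac1{2m}(R_+-R_-)(Q_+-Q_-)$ and their sum is $\frac1{2m}(R_++R_-)(Q_++Q_-)$. Averaging over the tag positions yields
\begin{equation}\label{distances}
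\mathsf T(P_\omega,P_{\omega'})\le\frac Cm\min\{1,da^2\}\,\delta^2\sigma^{q-2},\qquad
\|P_\omega-P_{\omega'}\|_1\le\frac{C\sqrt d\,a\delta}{m\sigma}.
\end{equation}

\emph{Reduction to testing.} Given an estimator $\hat f$, let $\hat\omega_j$ be the sign for which $\theta+\hat\omega_j\tau\delta$ is closest to $\hat f$ in $L^2$ over the inputs with index $j$. Each $j$ with $\hat\omega_j\ne\omega_j$ contributes at least $\delta^2/m$ to $\|\hat f-f_\omega\|_\rho^2$. Hence
\[
\|\hat f-f_\omega\|_\rho\ge\frac\delta m\,\#\{j:\hat\omega_j\ne\omega_j\}.
\]
Suppose that the laws of the whole sample are within total variation distance $\frac12$ for all neighbours $\omega,\omega'$. For uniformly distributed $\omega$, each $\hat\omega_j$ then errs with probability at least $\frac14$, and the risk is at least $\delta/4$. It remains to arrange this closeness in each case.

In case (i), \eqref{distances} gives $n\mathsf h^2(P_\omega,P_{\omega'})\le\frac14$ if $c_1$ is small, which suffices.

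In case (ii), let $\varphi_+$ and $\varphi_-$ be the positive and negative parts of $\varphi$. They have the same integral $\iota\le C\delta/\sigma\le\eps$. Replace the conditional densities $p_\theta^\pm(y-\theta\mp\delta)$ by
\[
\frac{p_\theta^\pm(y-\theta\mp\delta)+\varphi_\mp(y-\theta)}{1+\iota}.
\]
This is a contamination of level at most $\eps$, so the noise condition still holds. By \eqref{identity}, we now have $Q_+=Q_-$ whenever $\ell\ge1$. Thus all the laws $P_\omega$ coincide.

In case (iii) there are two laws $P_1$ and $P_{-1}$. By \eqref{distances}, their total variation distance $\iota$ is at most $\eta$. The single probability density $\max\{P_1,P_{-1}\}/(1+\iota)$ is a contamination of each of them, of level at most $\eta$. So the two models can produce identically distributed samples.
\end{proof}

When $\beta=\gamma=0$, cases (i) and (ii) can be used with $\Lambda=a=m=1$ and the same values of $\delta$ as in Section 5.2 below. The models then lie in $\R^2$ and have $L_K\succeq I/20$, as claimed after Corollary \ref{fixed}.

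\section{Proofs of main results}
The function $\cS$ is continuous and increasing, and $\cB$ is continuous and decreases to zero. Every power of $\sigma$ in $\cS$ has exponent in $(0,1]$, so
\begin{equation}\label{sublinear}
\cS(t\sigma)\le t\,\cS(\sigma)\qquad(t\ge1).
\end{equation}
Either $\sigma_*=1$ or $\cS(\sigma_*)=\cB(\sigma_*)$. For $\sigma\ge\sigma_*$ we have $\cS(\sigma)\ge\cS(\sigma_*)$, and for $1\le\sigma<\sigma_*$ we have $\cB(\sigma)\ge\cS(\sigma_*)$. Therefore
\begin{equation}\label{balance}
n^{-1/2}\le\cS(\sigma_*)\le\cR\le2\cS(\sigma_*).
\end{equation}
If $\sigma_*>1$, then $\cS(\sigma_*)=\cB(\sigma_*)\le\sigma_*^{-2-q}$. Hence in all cases
\begin{equation}\label{small}
\sigma_*\le n^{1/4},\qquad\eps\sigma_*^q\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{upper}}
Since $\la^r=\cS(\sigma_*)$, we have $\sigma_*^{2-q}/n\le\la^{2r+\beta}$ and $\sigma_*^{2-q}/(nd)\le\la^{2r+\gamma}$. By \eqref{cap}, it follows that $\sigma_*^{2-q}\cA_\la^2\le2C_0\la^{2r}$. By \eqref{small}, $\sigma^{2-q}+\eps\sigma^2\le C\sigma_*^{2-q}$. As $\sigma/(eA)\ge\sigma_*$, we also have
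\[
\cD_\sigma\le C\big(\sigma_*\eps+\cB(\sigma_*)\big)\le C\cS(\sigma_*).
\]
So \eqref{Eerr} gives $\E\,\cE\le C\cS(\sigma_*)$. The theorem follows from \eqref{det} and \eqref{balance}.\qed

\subsection{Proof of Theorem \ref{main}}
Rescaling $y$ shows that $\mathfrak M$ is proportional to $M$. The upper bound is Theorem \ref{upper} for the score \eqref{example} with $\psi_0=\sin$, for which $A=2$.

For the lower bound, take $M$ as in Proposition \ref{lower}. Let $\sigma$ be the smallest number in $[1,\infty)$ with $\cB(C_*\sigma)\le\cS(\sigma)$. By \eqref{sublinear},
\begin{equation}\label{compare}
\cR\le\cS(C_*\sigma)+\cB(C_*\sigma)\le(C_*+1)\cS(\sigma).
\end{equation}
Either $\sigma=1$ or $\cS(\sigma)=\cB(C_*\sigma)\le1$. In both cases each term of $\cS(\sigma)$ is at most one, and \eqref{allowed} holds whenever $0<\delta\le\min\{1,\cS(\sigma)\}$. Apply Proposition \ref{lower} with $\delta=\frac12c_1\Lambda^r$ and the following three choices, omitting the last if $\eps=0$:
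\[
\begin{array}{llll}
\Lambda=(\sigma^{2-q}/n)^{1/(2r+\beta)},&m=\lfloor\Lambda^{-\beta}\rfloor,&a=1,&\text{case (i)};\\[3pt]
\Lambda=(\sigma^{2-q}/(nd))^{1/(2r+\gamma)},&m=1,&a=\Lambda^{\gamma/2},&\text{case (i)};\\[3pt]
\Lambda=(\sigma\eps)^{1/r},&m=1,&a=1,&\text{case (ii)}.
\end{array}
\]
Each choice satisfies \eqref{constraints}. For the first, $m\ge\Lambda^{-\beta}/2$, so the quantity in case (i) is at most $c_1^2/2$. For the second it is at most $c_1^2/4$. For the third, $\delta=c_1\sigma\eps/2$. The three values of $\Lambda^r$ are the three terms of $\cS(\sigma)$. Hence $\mathfrak M\ge c_1\cS(\sigma)/24$, and \eqref{compare} completes the proof.\qed

\subsection{Proof of Corollary \ref{fixed}}
For fixed $d$, the factors of $d$ in \eqref{SB} may be dropped, so that $\cB(\sigma)=\sigma^{-\nu}$. Each nonzero term of $\cS$ then meets $\cB$ at some $\sigma\ge1$. By monotonicity, $\cR$ is comparable to the largest of the values at these crossings. The equation $(\sigma^{2-q}/n)^{r/(2r+\gamma)}=\sigma^{-\nu}$ gives
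\[
\sigma^{-\nu}=n^{-r/(2r+\gamma+r(2-q)/\nu)}.
\]
The term with $\beta\le\gamma$ gives no larger value. The equation $\sigma\eps=\sigma^{-\nu}$ gives $\sigma^{-\nu}=\eps^{\nu/(\nu+1)}$.\qed

\subsection{Proof of Corollary \ref{threshold}}
Since $\gamma=\beta$, we have $R_\infty\le\cS(1)\le2R_\infty$. By Theorem \ref{main} and \eqref{balance}, $\mathfrak M\asymp\cS(\sigma_*)$.

If $d\ge(1+\alpha)d^*$, then eventually $(2d-2)\log d\ge\log(1/R_\infty)$. So $\cB(1)\le\cS(1)$ and $\sigma_*=1$.

If $d\le(1-\alpha)d^*$, then eventually $d^{-(2d-2)}\ge R_\infty^{1-\alpha}$. From $\cB(\sigma_*)\le\cS(\sigma_*)\le2\sigma_*R_\infty$ we obtain $\sigma_*^{2d+1}\ge R_\infty^{-\alpha}/2$. Since $d=o(\log(1/R_\infty))$, this forces $\sigma_*\to\infty$. Finally,
\[
\cS(\sigma_*)/\cS(1)\ge\sigma_*^{r(2-q)/(2r+\beta)}\to\infty ,
\]
which proves the second claim.\qed

\subsection{Proof of Theorem \ref{bags}}
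The relations \eqref{sublinear}--\eqref{compare} remain valid for the enlarged $\cS$. Suppose that a fraction $\hat\eta$ of the pairs is replaced. By \eqref{bounded}, $\hat G(f)$ changes by at most $4A\sigma\hat\eta$, uniformly on $\BB$. The operator $\hat L$ changes by at most $2\hat\eta$ in Hilbert--Schmidt norm. Since $\|W\|\le\la^{-1/2}$ and $\E\hat\eta=\eta$, the expectation of \eqref{err} increases by at most $C\sigma_*\eta\la^{-1/2}$. This is at most $C\la^r$, because $\la^r\ge(\sigma_*\eta)^{2r/(2r+1)}$. As \eqref{det} holds for every data set, the upper bound follows as in Section 5.1.

For the lower bound, let $\gamma=1$ and $\eta>0$. Repeat Section 5.2 with the additional choice
\[
\Lambda=(\sigma\eta)^{2/(2r+1)},\qquad m=1,\qquad a=\sqrt\Lambda,\qquad\delta=c_1d^{-1/2}\Lambda^r .
\]
It satisfies \eqref{constraints} and case (iii) of Proposition \ref{lower}, so it accounts for the new term of $\cS$ up to the factor $d^{-1/2}$. For fixed $d$, the equation $(\sigma\eta)^{2r/(2r+1)}=\sigma^{-\nu}$ gives $\sigma^{-\nu}=\eta^{1/(1+\frac1{2r}+\frac1\nu)}$. The last claim now follows as in Section 5.3.\qed

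\end{document}
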